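\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\pdata}{p_{\mathsf{data}}}
\newcommand{\einit}{\varepsilon_{\mathsf{init}}}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\ejac}{\varepsilon_{\mathsf{Jac}}}
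\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Low-dimensional adaptation of DDIM and DDPM:\\ A short proof of convergence in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Huang and Chen showed that $T$ steps of DDIM or DDPM with exact scores have total variation error $O(k\log^3T/T)$ when the data have intrinsic dimension $k$. This paper gives one short proof for both samplers. Jensen's inequality bounds the error of a step by a function of the posterior covariance, and a linear estimator bounds that function by the drop in mean-square denoising error over the step. The resulting terms are areas of rectangles under one curve. No typical sets, posterior tail bounds or stochastic calculus are needed, and the rate improves to $O(k\log^2T/T)$. Two short additions handle learned scores, without any Hessian assumption for DDIM. We keep the initialization error explicit, and show by examples that this term and two corrections to the published bound for DDIM with learned scores are necessary.
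\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Diffusion models often produce good samples in far fewer steps than there are coordinates in the data. One explanation is that the standard samplers exploit low-dimensional structure without being told about it. This paper is about how little is needed to prove that.

\subsection{The two samplers: DDIM and DDPM}

\noindent{\bf Forward process.}
Let $\pdata$ be a distribution on $\R^d$. Given $\beta_1,\dots,\beta_T\in(0,1)$, put $\alpha_t=1-\beta_t$ and $\oa_t=\alpha_1\cdots\alpha_t$. We use only the marginals of the noising process,
\begin{equation}\label{eq:forward}
X_t=\sqrt{\oa_t}\,X_0+\sqrt{1-\oa_t}\,W,\qquad X_0\sim\pdata,\quad W\sim\gN(0,I_d)\text{ independent of }X_0 .
\end{equation}
The score of $X_t$ is $s_t^\star=\nabla\log p_{X_t}$.

\head{Reverse process.}
Given estimates $s_t$ of $s_t^\star$ and independent standard Gaussian vectors $Z_t$, a sampler computes
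\begin{equation}\label{eq:sampler}
Y_T\sim\gN(0,I_d),\qquad Y_{t-1}=\frac{1}{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),\qquad t=T,\dots,2 .
\end{equation}
The coefficients of DDIM \citep{song} and DDPM \citep{ho} are
\begin{subequations}
\begin{align}
\text{DDIM:}\qquad&\eta_t=\frac{1-\alpha_t}{1+\sqrt{(\alpha_t-\oa_t)/(1-\oa_t)}},&&\sigma_t=0;\label{eq:ddim}\\
\text{DDPM:}\qquad&\eta_t=1-\alpha_t,&&\sigma_t=\sqrt{\frac{(\alpha_t-\oa_t)(1-\alpha_t)}{1-\oa_t}}.\label{eq:ddpm}
\end{align}
\end{subequations}

\subsection{What does a proof of adaptation need?}

The main theorem of \citet[Theorem 1]{liang} bounds $\TV(p_{X_1},p_{Y_1})$ by $O(k\log^3T/T)$ for both samplers, where $k$ is a covering dimension of the support of $\pdata$. Its proof analyzes the two samplers separately. In each case a Jacobian determinant is expanded to second order, which leaves the squared Frobenius norm of the posterior covariance $\mathrm{Cov}(X_0\mid X_t)$.

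That norm is the hard part of the proof. At a single noise level its normalized expectation can grow faster than linearly in the dimension \citep[Proposition 5.1]{gao}, so only its integral over noise levels is small enough. To compare the sum over the grid with this integral, \citet{liang} construct typical sets, prove posterior tail bounds, and apply It\^o's formula and Gr\"onwall's inequality to the covariance process of stochastic localization. We ask whether the Frobenius norm has to appear at all.

\subsection{This paper}

\noindent{\bf An overview of the argument.}
It does not. In place of $y-\log(1+y)\le y^2$ we use
\[
y-\log(1+y)\le y-\frac{y}{1+y}.
\]
The right side has a statistical meaning. It is the amount by which a linear estimator reduces a variance $y$ after one more observation with unit noise. The optimal estimator does at least as well. Hence the remainder in the determinant is controlled by the drop in minimum mean-square error (MMSE) between consecutive grid points, and no comparison with continuous time is needed.

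A second observation removes the separate analysis of DDPM. After rescaling, a DDPM step is a longer DDIM step followed by the addition of noise, and adding noise cannot increase total variation. Table~\ref{tab} lists what these observations replace. The whole proof of the main theorem is in Appendices~\ref{app:lemmas} and~\ref{app:exact}. Apart from textbook facts it quotes only the I--MMSE identity, and that identity is needed only to save a logarithm (Remark~\ref{rem:elementary}).

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{task}&\textbf{\citet{liang}}&\textbf{this paper}\\
\midrule
remainder in the determinant&stochastic localization, It\^o, Gr\"onwall&one linear estimator\\
size of the posterior covariance&typical sets, posterior tail bounds&area under the MMSE curve\\
sum over the steps&second-order estimate for the schedule&disjoint rectangles\\
change of variables&global inverse function theorem&injectivity\\
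DDPM&a second density computation&data processing\\
\midrule
discretization error&$k\log^3T/T$&$k\log^2T/T$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs under exact scores.}\label{tab}
\end{table}

\head{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\nabla f$ for the Jacobian of a vector field $f$, and $\MI(\cdot\,;\cdot)$ for mutual information. Total variation is $\TV(P,Q)=\sup_A\{P(A)-Q(A)\}$, and a random vector inside $\TV$ stands for its law. The notation $f\lesssim g$ means $f\le Cg$, where $C$ depends only on the constants $c_0,c_1,c_R,C_{\mathsf{cover}},L,K$ introduced below.

\section{Preliminaries}

\noindent{\bf Noise schedule.}
Following \citet{liang}, for $T\ge2$ we take
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad\beta_{t+1}=a\min\{\beta_1(1+a)^t,1\},\qquad a\coloneqq\frac{c_1\log T}{T},
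\end{equation}
with large constants $c_0,c_1$. It is enough that $c_0\ge2$ and $c_1\ge\max\{4c_0,6c_R+6\}$, where $c_R$ is defined in Assumption~\ref{ass:bounded}. For any schedule, define the noise variance, the signal-to-noise ratio and the relative step size by
\begin{equation}\label{eq:snr}
b_t\coloneqq1-\oa_t,\qquad\gamma_t\coloneqq\frac{\oa_t}{b_t},\qquad r_t\coloneqq\frac{\gamma_{t-1}}{\gamma_t}-1=\frac{\beta_t}{\alpha_tb_{t-1}},\qquad\kappa\coloneqq\max_{2\le t\le T}r_t .
\end{equation}
Note that $\alpha_tb_{t-1}=\alpha_t-\oa_t=b_t-\beta_t$, so $1+r_t=b_t/(\alpha_tb_{t-1})$.

\head{A family of coefficients.}
Both samplers belong to the following family.

\begin{definition}
Let $L\ge1$. The coefficients are \emph{$L$-admissible} if, for $2\le t\le T$, we have $0\le\eta_t<b_t$, $\sigma_t\ge0$ and
\begin{equation}\label{eq:admissible}
\frac{(b_t-\eta_t)^2}{b_t}+\sigma_t^2=\alpha_tb_{t-1},\qquad\lambda_t\coloneqq\frac{\eta_t}{b_t-\eta_t}\le Lr_t .
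\end{equation}
\end{definition}

For DDIM, $b_t-\eta_t=\sqrt{\alpha_tb_tb_{t-1}}$ and $\lambda_t=\sqrt{1+r_t}-1$. For DDPM, $b_t-\eta_t=\alpha_tb_{t-1}$ and $\lambda_t=r_t$. Both are therefore $1$-admissible. The coefficients in \citet[Theorem 5]{liang} satisfy the equality in \eqref{eq:admissible} and $\eta_t\le\min\{C_1\beta_t,b_t/2\}$ for some $C_1\ge1/2$. They are $2C_1$-admissible, because the equality forces $\eta_t>0$, and $\lambda_t\le2C_1\beta_t/b_t\le2C_1r_t$.

\head{The Gaussian channel.}
For $\gamma\ge0$ let $U=\sqrt\gamma X_0+W$, and define
\[
\mu_\gamma(u)=\E[X_0\mid U=u],\qquad C_\gamma(u)=\mathrm{Cov}(X_0\mid U=u),\qquad m(\gamma)=\E\tr C_\gamma(U).
\]
Thus $m$ is the MMSE. The posterior law of $X_0$ is proportional to $\exp(\sqrt\gamma\langle u,x\rangle-\gamma\|x\|^2/2)\,\pdata(\mathrm dx)$. Differentiating under the integral gives Tweedie's formulas,
\begin{equation}\label{eq:tweedie}
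\nabla\log p_U(u)=\sqrt\gamma\,\mu_\gamma(u)-u,\qquad\nabla\mu_\gamma(u)=\sqrt\gamma\,C_\gamma(u).
\end{equation}
The I--MMSE identity of \citet{guo} states that, if $\E\|X_0\|^2<\infty$, then
\begin{equation}\label{eq:immse}
\int_0^\gamma m(x)\,\mathrm dx=2\,\MI(X_0;\sqrt\gamma X_0+W).
\end{equation}

\section{Main results}

Section~\ref{sec:exact} states the main theorem, and Section~\ref{sec:noisy} extends it to learned scores. Throughout, $\einit\coloneqq\TV(p_{X_T},p_{Y_T})$ denotes the initialization error.

\subsection{Guarantees under exact scores}\label{sec:exact}

\subsubsection{Assumptions}

The assumptions on the data are those of \citet{liang}. Let $\mathcal X$ be the support of $\pdata$, and let $N_\epsilon$ be the least number of closed balls of radius $\epsilon$ that cover $\mathcal X$.

\begin{assumption}[Bounded support]\label{ass:bounded}
For some constant $c_R>0$ and some $1\le R_0\le T^{c_R}$, every $x\in\mathcal X$ has $\|x\|\le R_0$.
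\end{assumption}

\begin{assumption}[Intrinsic dimension]\label{ass:dim}
For some $k\ge1$ and some constant $C_{\mathsf{cover}}$, we have $\log N_\epsilon\le C_{\mathsf{cover}}k\log(R_0/\epsilon)$ for $0<\epsilon\le R_0$.
\end{assumption}

Only the scale $\epsilon=T^{-c_0/2}$ is used.

\subsubsection{Convergence theory}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:dim} hold, the schedule is \eqref{eq:schedule}, and $s_t=s_t^\star$ for all $t$. Then DDIM \eqref{eq:ddim}, DDPM \eqref{eq:ddpm} and every other $L$-admissible sampler satisfy
\[
\TV(p_{X_1},p_{Y_1})\lesssim\frac{k\log^2T}{T}+\einit,\qquad\text{where}\quad\einit\lesssim\frac1T+\frac{\sqrt d}{T^{c_1/3}} .
\]
In particular, $\TV(p_{X_1},p_{Y_1})\lesssim k\log^2T/T$ once $c_1$ is large enough that $d\le T^{2c_1/3-2}$.
\end{thm}

The theorem follows from a bound that holds for general schedules and data. Both are proved in Appendix~\ref{app:exact}.

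\begin{proposition}\label{prop:main}
Suppose that $\E\|X_0\|^2<\infty$, $\kappa\le1$ and $s_t=s_t^\star$ for all $t$. Then every $L$-admissible sampler satisfies
\[
\TV(p_{X_1},p_{Y_1})\le4L^2\kappa\,\MI(X_0;X_1)+\einit .
\]
\end{proposition}

We compare these statements with \citet[Theorem 1]{liang}.
\begin{itemize}
\item \emph{Rate and scope.} The samplers, schedule and data assumptions are the same, and the rate is smaller by a factor $\log T$. Coefficients between those of DDIM and DDPM are covered too.
\item \emph{Initialization.} The published statement omits $\einit$, because its proof takes $\einit\le T^{-10}$ from \citet[Lemma 10]{liyanA}. Given that premise, Theorem~\ref{thm:main} yields the published bound. The premise tacitly requires $d$ to be at most polynomial in $T$. Without a restriction of this kind the published bound fails for both samplers, even for a point mass (Example~\ref{ex:init}).
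\item \emph{Removing $d$ altogether.} Proposition~\ref{prop:main} holds for any law of $Y_T$. If $Y_T\sim\gN(0,b_TI_d)$, then $\einit\le R_0\sqrt{\gamma_T}/2\lesssim1/T$ by Pinsker's inequality, for every $d$. \citet{koike} also changes the initialization to remove $d$.
\end{itemize}

\subsection{Guarantees under noisy scores}\label{sec:noisy}

In this subsection we keep Assumptions~\ref{ass:bounded} and~\ref{ass:dim} and the schedule \eqref{eq:schedule}. The estimation errors are
\[
\esc^2\coloneqq\frac1T\sum_{t=1}^Tb_t\,\E\|(s_t-s_t^\star)(X_t)\|^2,\qquad
\ejac^2\coloneqq\frac1T\sum_{t=1}^Tb_t^2\,\E\|\nabla(s_t-s_t^\star)(X_t)\|_{\mathrm F}^2 .
\]

\subsubsection{DDIM}

\begin{thm}\label{thm:ddim}
Consider DDIM \eqref{eq:ddim}. Suppose that each $s_t$ is continuously differentiable, and that $\eta_tv^\top\nabla s_t(x)v\ge-\|v\|^2/4$ for all $x,v\in\R^d$. Then
\[
\TV(p_{X_1},p_{Y_1})\lesssim\frac{k\log^2T}{T}+(\esc+\ejac)\log T+\einit .
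\]
\end{thm}

The proof is in Appendix~\ref{app:ddim}. The bound in \citet[Theorem 2]{liang} has two further error terms, for the trace of the Jacobian and for its gradient. Neither is needed here.

In two other respects the printed bound is stronger than ours. It has $\sqrt{\log T}$ in place of $\log T$, although its proof also ends with $\log T$. It also weights the squared score error by $b_t^2$ in place of $b_t$. Example~\ref{ex:ddim} shows that each of these stronger forms is false.

\subsubsection{DDPM}

\begin{thm}\label{thm:ddpm}
Consider DDPM \eqref{eq:ddpm}, or any $L$-admissible sampler with $\eta_t\le K\sqrt{\beta_t}\,\sigma_t$ for $2\le t\le T$. Then
\[
\TV(p_{X_1},p_{Y_1})\lesssim\frac{k\log^2T}{T}+\esc\sqrt{\log T}+\einit .
\]
\end{thm}

With the same understanding about $\einit$, this contains Theorems 4 and 5 of \citet{liang}. The proof is in Appendix~\ref{app:ddpm}.

\section{Related work}

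\noindent{\bf Adaptation in total variation.}
\citet{liyanA} first showed that DDPM adapts to a covering dimension, and \citet{potaptchik} and \citet{huang} obtained KL bounds that are nearly linear in the intrinsic dimension. Besides \citet{liang}, the rate $\widetilde O(k/T)$ in total variation was proved by \citet{liyanB} for DDPM and by \citet{tang} for DDIM. The latter proof also uses typical sets and the Frobenius norm. It avoids a Hessian assumption by assuming bounds on $\langle s_t-s_t^\star,s_t^\star\rangle$ and on the trace of the Jacobian error. \citet{cai} treat a wider class of coefficients than ours, deterministic ones included, at the rate $k\log^4T/T$.

\head{Information-theoretic analyses.}
\citet{reeves} express the KL error of a stochastic sampler as an area associated with the MMSE curve. \citet{aghapour} bound such areas by entropy through \eqref{eq:immse}, and \citet{hiro} uses \eqref{eq:immse} with metric entropy for Wasserstein bounds. Applying Pinsker's inequality to these KL bounds gives only the rate $T^{-1/2}$.

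The closest result is in the revised version of \citet{aghapour}. It states a total variation bound for the posterior-mean exponential integrator, of the order of the mutual information times the log-SNR step. The form of Proposition~\ref{prop:main} for DDPM, and with it the saved logarithm, should therefore be credited to them. We have seen only the abstract of that revision and cannot compare the two proofs for DDPM. The earlier version treats the stochastic sampler in KL. We know of no earlier bound of this form for deterministic DDIM.

\head{Sources of the ingredients.}
Step 2 of Appendix~\ref{app:exact} condenses the density-ratio computation in the DDIM analysis of \citet{liang}, who also use convexity to discard a centered exponent. Splitting a stochastic step into a deterministic move and added noise appears in \citet{karras}, \citet{jain} and \citet{jiao}. Lemmas~\ref{lem:linear} and~\ref{lem:info} are standard in estimation and information theory, and Lemma~\ref{lem:schedule} is a version of schedule estimates in \citet{lisharp}; we prove all three. Appendix~\ref{app:ddpm} is a coupling form of the auxiliary processes of \citet{liyanB} and \citet{liang}. The steps we have not seen elsewhere are the use of Lemma~\ref{lem:linear} to control the Jacobian determinant and the use of the second-order Stein inequality for the score error of DDIM.

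\section{Discussion}

The proof explains adaptation by one fact. The error of a step is at most its relative size times an area under the MMSE curve, and the total area is twice the information that $X_1$ carries about $X_0$. Geometry enters only to bound that information. We have not revisited the score-learning guarantees or the one-step lower bound of \citet{liang}, which are separate from the convergence proof. It would be interesting to know whether a similar estimator argument applies to higher-order samplers.

\appendix

\section{Technical lemmas}\label{app:lemmas}

The first lemma replaces the stochastic localization argument. The other two convert Proposition~\ref{prop:main} into a rate.

\begin{lemma}\label{lem:linear}
Let $\E\|X_0\|^2<\infty$ and $\gamma,\Delta>0$. With $U=\sqrt\gamma X_0+W$ and $C=C_\gamma(U)$,
\[
m(\gamma+\Delta)\le\E\tr\big[C(I_d+\Delta C)^{-1}\big].
\]
In particular, $m$ is nonincreasing.
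\end{lemma}

\begin{lemma}\label{lem:info}
For all $\gamma,\epsilon>0$, we have $\MI(X_0;\sqrt\gamma X_0+W)\le\log N_\epsilon+\gamma\epsilon^2/2$.
\end{lemma}

\begin{lemma}\label{lem:schedule}
Under Assumption~\ref{ass:bounded} and the schedule \eqref{eq:schedule} with $a\le1/4$, we have $\kappa\le4a$, $\oa_T\le T^{-c_1/3}$ and $\einit\le T^{-1}+\sqrt d\,T^{-c_1/3}$.
\end{lemma}

If $a>1/4$, then $T$ is bounded by a constant and Theorems~\ref{thm:main}--\ref{thm:ddpm} are trivial. So we assume $a\le1/4$, and hence $\kappa\le1$, whenever the schedule is \eqref{eq:schedule}.

\subsection{Proof of Lemma~\ref{lem:linear}}

Take a second observation $U'=\sqrt\Delta X_0+W'$ with fresh standard Gaussian noise $W'$. The joint likelihood shows that $(\sqrt\gamma U+\sqrt\Delta U')/\sqrt{\gamma+\Delta}$ is sufficient for $X_0$. This statistic equals $\sqrt{\gamma+\Delta}\,X_0$ plus independent standard Gaussian noise. Hence no estimator based on $(U,U')$ has mean-square error below $m(\gamma+\Delta)$.

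Put $\mu=\mu_\gamma(U)$ and $M=(I_d+\Delta C)^{-1}$. The estimator $\mu+\sqrt\Delta\,CM(U'-\sqrt\Delta\,\mu)$ has error
\[
M(X_0-\mu)-\sqrt\Delta\,CMW'.
\]
Given $U$, this error is centered, with covariance $CM^2+\Delta C^2M^2=CM$. Take the trace and the expectation. \qed

\subsection{Proof of Lemma~\ref{lem:info}}

For any distribution $Q$, the mutual information is at most $\E\,\KL\big(\gN(\sqrt\gamma X_0,I_d)\,\|\,Q\big)$. Let $Q$ be the uniform mixture of the laws $\gN(\sqrt\gamma x_i,I_d)$, where the $x_i$ are the centers of a minimal $\epsilon$-cover. Given $X_0$, choose $i$ with $\|X_0-x_i\|\le\epsilon$. Since $Q\ge N_\epsilon^{-1}\gN(\sqrt\gamma x_i,I_d)$, the divergence is at most $\log N_\epsilon+\gamma\epsilon^2/2$. \qed

\subsection{Proof of Lemma~\ref{lem:schedule}}

Let $g_t=\min\{\beta_1(1+a)^{t-1},1\}$, so that $\beta_{t+1}=ag_{t+1}$ and $g_t\le g_{t+1}\le(1+a)g_t$. Then $g_{t+1}-g_t\le\beta_{t+1}$, and so $g_t\le\beta_1+\dots+\beta_t$. It follows that $b_t\ge1-e^{-g_t}\ge g_t/2$ and
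\[
r_{t+1}=\frac{\beta_{t+1}}{\alpha_{t+1}b_t}\le\frac{2a(1+a)}{1-a}\le4a .
\]
For $t\ge T/2$ we have $(1+a)^t\ge e^{aT/4}\ge T^{c_0}$, so $\beta_{t+1}=a$. There are at least $T/3$ such $t<T$, which gives $\oa_T\le e^{-aT/3}=T^{-c_1/3}\le1/2$. Finally, Pinsker's inequality and the convexity of KL divergence give
\[
4\einit^2\le2\,\E\,\KL\big(\gN(\sqrt{\oa_T}X_0,b_TI_d)\,\|\,\gN(0,I_d)\big)
=\oa_T\E\|X_0\|^2-d\big(\oa_T+\log(1-\oa_T)\big)\le\oa_TR_0^2+d\,\oa_T^2 ,
\]
and $\oa_TR_0^2\le T^{-2}$ because $c_1\ge6c_R+6$. \qed

\section{Analysis under exact scores (proof of Proposition~\ref{prop:main} and Theorem~\ref{thm:main})}\label{app:exact}

\noindent{\bf Step 1: reducing every sampler to one deterministic map.}
Rescale to unit noise by setting
\[
U_t=\frac{X_t}{\sqrt{b_t}}=\sqrt{\gamma_t}X_0+W,\qquad V_t=\frac{Y_t}{\sqrt{b_t}},\qquad e_t(u)=\sqrt{b_t}\,(s_t-s_t^\star)(\sqrt{b_t}\,u).
\]
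In this appendix $e_t=0$; we record it for later use. By \eqref{eq:tweedie}, $\sqrt{b_t}\,s_t(\sqrt{b_t}\,u)=\sqrt{\gamma_t}\mu_{\gamma_t}(u)-u+e_t(u)$. Substituting this and \eqref{eq:admissible} into \eqref{eq:sampler} gives
\begin{equation}\label{eq:rescaled}
V_{t-1}=\rho_t\big[V_t+\lambda_t\sqrt{\gamma_t}\,\mu_{\gamma_t}(V_t)+\lambda_te_t(V_t)\big]+\sqrt{1-\rho_t^2}\,Z_t,\qquad\rho_t\coloneqq\frac{b_t-\eta_t}{\sqrt{\alpha_tb_tb_{t-1}}}.
\end{equation}
Since $\rho_t(1+\lambda_t)=\sqrt{1+r_t}$, the same update with $X_0$ in place of its posterior mean is exact:
\[
\rho_t\big[U_t+\lambda_t\sqrt{\gamma_t}\,X_0\big]+\sqrt{1-\rho_t^2}\,Z_t=\sqrt{\gamma_{t-1}}\,X_0+\rho_tW+\sqrt{1-\rho_t^2}\,Z_t\overset{\mathrm d}{=}U_{t-1}.
\]
Let $\delta_t$ be the TV distance between $U_{t-1}$ and the result of the step \eqref{eq:rescaled} started from $U_t$. Markov kernels do not increase total variation. This fact and the triangle inequality give
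\begin{equation}\label{eq:telescope}
\TV(p_{X_1},p_{Y_1})\le\einit+\sum_{t=2}^T\delta_t .
\end{equation}
When $e_t=0$, the same fact applied to the kernel $x\mapsto\rho_tx+\sqrt{1-\rho_t^2}\,Z_t$ gives
\begin{equation}\label{eq:reduction}
\delta_t\le\TV\big(U_t+\lambda_t\sqrt{\gamma_t}\,\mu_{\gamma_t}(U_t),\ U_t+\lambda_t\sqrt{\gamma_t}\,X_0\big).
\end{equation}

\head{Step 2: comparing densities by Jensen's inequality.}
Fix $t$, and write $U,\gamma,\lambda,\mu,C$ for $U_t,\gamma_t,\lambda_t,\mu_{\gamma_t},C_{\gamma_t}$. Let $h=\lambda\sqrt\gamma$ and $F(u)=u+h\mu(u)$. Let $p$, $q$ and $\varphi$ be the densities of $U$, $U+hX_0$ and $W$. By Bayes' rule, for all $u,v\in\R^d$,
\begin{equation}\label{eq:bayes}
\frac{q(u+v)}{p(u)}=\E\bigg[\frac{\varphi(W+v-hX_0)}{\varphi(W)}\,\bigg|\,U=u\bigg]
=\E\Big[e^{-\langle W,\,v-hX_0\rangle-\|v-hX_0\|^2/2}\,\Big|\,U=u\Big].
\end{equation}
Take $v=h\mu(u)$. Given $U=u$, the vector $v-hX_0$ is centered and $W=u-\sqrt\gamma X_0$. The exponent therefore has conditional mean $-(h\sqrt\gamma+h^2/2)\tr C(u)$, and Jensen's inequality yields
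\[
q(F(u))\ge p(u)\exp\big\{-(\lambda+\lambda^2/2)\gamma\tr C(u)\big\}.
\]
By \eqref{eq:tweedie}, $\nabla F=I_d+\lambda\gamma C\succeq I_d$. So $\langle F(u)-F(u'),u-u'\rangle\ge\|u-u'\|^2$, and $F$ is injective. For positive definite $S$ put $\psi(S)=\tr(S-I_d)-\log\det S\ge0$. Then
\begin{equation}\label{eq:pointwise}
q(F(u))\det\nabla F(u)\ge p(u)e^{-D(u)},\qquad D\coloneqq\psi(I_d+\lambda\gamma C)+\tfrac12\lambda^2\gamma\tr C\ge0 .
\end{equation}
For every Borel set $A$, a change of variables and $e^{-D}\ge1-D$ give
\begin{equation}\label{eq:change}
\int_Aq\ \ge\int_{F^{-1}(A)}q(F(u))\det\nabla F(u)\,\mathrm du\ \ge\ \PP\big(F(U)\in A\big)-\E D(U).
\end{equation}
By \eqref{eq:reduction}, we conclude that $\delta_t\le\xi_t\coloneqq\E D(U)$.

\head{Step 3: bounding $\xi_t$ by the drop in MMSE.}
Write $m_t=m(\gamma_t)$ and $\Delta_t=\gamma_{t-1}-\gamma_t=r_t\gamma_t$. Let $c$ be an eigenvalue of $C$, and put $y=\lambda\gamma c\le L\Delta_tc$. Since $\log(1+y)\ge y/(1+y)$ and $y^2/(1+y)$ is increasing,
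\[
y-\log(1+y)\le\frac{y^2}{1+y}\le\frac{L^2\Delta_t^2c^2}{1+\Delta_tc}=L^2\Delta_t\Big(c-\frac{c}{1+\Delta_tc}\Big).
\]
Sum over the eigenvalues and apply Lemma~\ref{lem:linear}. This gives $\E\,\psi(I_d+\lambda\gamma C(U))\le L^2\Delta_t(m_t-m_{t-1})$. Also $\lambda^2\gamma\le L^2r_t\Delta_t$. Using $r_t\le\kappa$ and $\Delta_t\le\gamma_t$, we obtain
\begin{equation}\label{eq:xi}
\xi_t\le L^2r_t\Big[\gamma_t(m_t-m_{t-1})+\tfrac12\Delta_tm_t\Big]
\le L^2\kappa\Big[\tfrac32\gamma_t(m_t-m_{t-1})+\tfrac12\Delta_tm_{t-1}\Big].
\end{equation}

\head{Step 4: adding up rectangles.}
The products $\gamma_t(m_t-m_{t-1})$ and $\Delta_tm_{t-1}$ are the areas of the rectangles
\[
(0,\gamma_t]\times(m_{t-1},m_t]\qquad\text{and}\qquad(\gamma_t,\gamma_{t-1}]\times(0,m_{t-1}].
\]
Because $m$ is nonincreasing, the rectangles of each kind are pairwise disjoint and lie under the graph of $m$ over $(0,\gamma_1]$. By \eqref{eq:xi} and \eqref{eq:immse},
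\begin{equation}\label{eq:sum}
\sum_{t=2}^T\xi_t\le2L^2\kappa\int_0^{\gamma_1}m(x)\,\mathrm dx=4L^2\kappa\,\MI(X_0;X_1).
\end{equation}
Together with \eqref{eq:telescope}, this proves Proposition~\ref{prop:main}.

For the schedule \eqref{eq:schedule} we have $\gamma_1\le T^{c_0}$. Lemma~\ref{lem:info} with $\epsilon=T^{-c_0/2}$ then gives $\MI(X_0;X_1)\lesssim k\log T$. Lemma~\ref{lem:schedule} gives $\kappa\lesssim\log T/T$ and the bound on $\einit$. Hence
\begin{equation}\label{eq:rate}
\sum_{t=2}^T\xi_t\lesssim\frac{k\log^2T}{T},
\end{equation}
which proves Theorem~\ref{thm:main}. \qed

\begin{remark}[The published rate without the I--MMSE identity]\label{rem:elementary}
Let $x_i$ be the centers of a minimal $\epsilon$-cover, and put $w_i=\sqrt\gamma(x_i-X_0)$. Let $j$ minimize $\|U-\sqrt\gamma x_i\|=\|W-w_i\|$ over $i$. Comparing $x_j$ with the center nearest to $X_0$, which is independent of $W$, gives $\E\|w_j\|^2\le\gamma\epsilon^2+2\E\langle W,w_j\rangle$. Each variable $\exp(\langle W,w_i\rangle/2-\|w_i\|^2/8)$ has mean one, so $\E[\langle W,w_j\rangle/2-\|w_j\|^2/8]\le\log N_\epsilon$ by Jensen's inequality. Therefore
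\[
\gamma m(\gamma)\le\E\|w_j\|^2\le2\gamma\epsilon^2+8\log N_\epsilon .
\]
With $\epsilon=T^{-c_0/2}$, this shows that $H\coloneqq\max_t\gamma_tm_t\lesssim k\log T$. Now $\sum_t\Delta_tm_{t-1}\le T\kappa H$, and summation by parts gives $\sum_t\gamma_t(m_t-m_{t-1})\le H+T\kappa H$. So \eqref{eq:xi} alone yields $\sum_t\xi_t\lesssim k\log^3T/T$.
\end{remark}

\section{Analysis for DDIM with noisy scores (proof of Theorem~\ref{thm:ddim})}\label{app:ddim}

We repeat Step 2 of Appendix~\ref{app:exact}, with the same notation and with $e=e_t$. We may assume that $\esc$ and $\ejac$ are finite. For DDIM $\rho_t=1$, so $q$ is the density of $U_{t-1}$ and the step \eqref{eq:rescaled} is the map $G=F+\lambda e$.

We use the second-order Stein inequality \citep{bellec}: if $f:\R^d\to\R^d$ is continuously differentiable and the right side below is finite, then
\begin{equation}\label{eq:stein}
\E\big(\langle W,f(W)\rangle-\dv f(W)\big)^2\le\E\|f(W)\|^2+\E\|\nabla f(W)\|_{\mathrm F}^2 .
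\end{equation}

\head{Step 1: bounding the determinant.}
The symmetric part of $\nabla G$ is $S=S_0+B$, where $S_0=I_d+\lambda\gamma C$ and $B=\lambda(\nabla e+\nabla e^\top)/2$. By \eqref{eq:sampler},
\[
\nabla G(u)=\sqrt{1+r_t}\,\big(I_d+\eta_t\nabla s_t(\sqrt{b_t}\,u)\big),
\]
so the hypothesis gives $S\succeq\frac34I_d$. In particular $G$ is injective. Moreover $\det\nabla G\ge\det S$. Indeed, $S^{-1/2}\nabla G\,S^{-1/2}$ is the identity plus a skew-symmetric matrix, whose nonzero eigenvalues come in purely imaginary conjugate pairs.

For $x\ge3/4$ we have $(1-1/x)^2\le4(x-1-\log x)$. To see this, note that the right side minus the left vanishes at $x=1$ and has derivative $(1-1/x)(4-2/x^2)$. Thus $\|I_d-S^{-1}\|_{\mathrm F}^2\le4\psi(S)$. Since $\psi$ is convex with gradient $I_d-S^{-1}$,
\[
\psi(S)-\psi(S_0)\le\tr\big[(I_d-S^{-1})B\big]\le\tfrac18\|I_d-S^{-1}\|_{\mathrm F}^2+2\|B\|_{\mathrm F}^2\le\tfrac12\psi(S)+2\lambda^2\|\nabla e\|_{\mathrm F}^2 .
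\]
Rearranging and using $\log\det S=\tr(S-I_d)-\psi(S)$, we get
\begin{equation}\label{eq:noisydet}
\log\det\nabla G\ge\lambda\gamma\tr C+\lambda\dv e-2\psi(S_0)-4\lambda^2\|\nabla e\|_{\mathrm F}^2 .
\end{equation}

\head{Step 2: bounding the density ratio.}
Take $v=h\mu(u)+\lambda e(u)$ in \eqref{eq:bayes}. Jensen's inequality gives
\[
\log\frac{q(G(u))}{p(u)}\ge-\Big(\lambda+\frac{\lambda^2}2\Big)\gamma\tr C(u)-\lambda\big\langle\E[W\mid U=u],e(u)\big\rangle-\frac{\lambda^2}2\|e(u)\|^2 .
\]
Adding \eqref{eq:noisydet} shows that $q(G(u))\det\nabla G(u)\ge p(u)\exp(-\widetilde D(u))$, where
\[
\widetilde D(u)=2D(u)+4\lambda^2\big(\|e(u)\|^2+\|\nabla e(u)\|_{\mathrm F}^2\big)+\lambda\Big|\E\big[\langle W,e(U)\rangle-\dv e(U)\,\big|\,U=u\big]\Big|\ge0 .
\]
As in \eqref{eq:change}, it follows that $\delta_t\le\E\widetilde D(U)$.

\head{Step 3: summing over the steps.}
Let $\omega_t^2=\E\|e_t(U_t)\|^2+\E\|\nabla e_t(U_t)\|_{\mathrm F}^2$, so that $\sum_t\omega_t^2\le T(\esc^2+\ejac^2)$. Apply \eqref{eq:stein} conditionally on $X_0$ to $f(w)=e(\sqrt\gamma X_0+w)$. It shows that the last term of $\widetilde D(U)$ has mean at most $\lambda_t\omega_t$. Since $\delta_t\le1$ and $\min\{1,x+4x^2\}\le3x$ for $x\ge0$, we obtain $\delta_t\le2\xi_t+3\lambda_t\omega_t$. Now \eqref{eq:telescope}, $\lambda_t\le\kappa$ and the Cauchy--Schwarz inequality give
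\[
\TV(p_{X_1},p_{Y_1})\le\einit+2\sum_{t=2}^T\xi_t+3\kappa T(\esc+\ejac).
\]
The theorem follows from \eqref{eq:rate} and $\kappa T\lesssim\log T$. \qed

\section{Analysis for DDPM with noisy scores (proof of Theorem~\ref{thm:ddpm})}\label{app:ddpm}

The coefficients \eqref{eq:ddpm} have $\eta_t^2/\sigma_t^2=(1+r_t)\beta_t\le2\beta_t$, so it suffices to treat the general case. There $\eta_t>0$ by \eqref{eq:admissible}, and hence $\sigma_t>0$. Let $P_t$ and $\widehat P_t$ be the kernels of step $t$ of \eqref{eq:sampler} with exact and estimated scores. Here $\delta_t=\TV(p_{X_t}P_t,p_{X_{t-1}})$ refers to the exact step, so $\delta_t\le\xi_t$ by Appendix~\ref{app:exact}.

\head{Step 1: restoring the forward marginals.}
A maximal coupling provides a kernel $R_t$ that carries $p_{X_t}P_t$ to $p_{X_{t-1}}$ and moves a point drawn from $p_{X_t}P_t$ with probability $\delta_t$. Let $Q$ be the law of the path that starts from $p_{X_T}$ and applies $P_T,R_T,\dots,P_2,R_2$ in turn. Define $\widehat Q$ in the same way, with $\widehat P_t$ in place of $P_t$ and with the same $R_t$.

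Under $Q$, the input to $P_t$ has law $p_{X_t}$ and the endpoint $y$ has law $p_{X_1}$. The laws $P_t(x,\cdot)$ and $\widehat P_t(x,\cdot)$ are Gaussian with a common covariance. The chain rule and $\beta_t\le\kappa b_t$ therefore give
\[
\KL(Q\,\|\,\widehat Q)=\sum_{t=2}^T\frac{\eta_t^2}{2\sigma_t^2}\,\E\|(s_t-s_t^\star)(X_t)\|^2\le\frac{K^2\kappa T}{2}\,\esc^2 .
\]

\head{Step 2: removing the corrections.}
Let $\mathcal E$ be the event that no $R_t$ moves its input, so that $Q(\mathcal E^{\mathrm c})\le\sum_t\delta_t$. For every Borel set $A$,
\[
\widehat Q(y\in A,\ \mathcal E)\le\big(p_{X_T}\widehat P_T\cdots\widehat P_2\big)(A)\le\PP(Y_1\in A)+\einit .
\]
The first inequality holds because its two sides are the same integral, except for factors $R_t(x,\{x\})\le1$ on the left. Consequently
\[
\PP(X_1\in A)=Q(y\in A)\le Q(\mathcal E^{\mathrm c})+\TV(Q,\widehat Q)+\PP(Y_1\in A)+\einit .
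\]
By Pinsker's inequality,
\[
\TV(p_{X_1},p_{Y_1})\le\sum_{t=2}^T\xi_t+\frac K2\sqrt{\kappa T}\,\esc+\einit ,
\]
and the theorem follows from \eqref{eq:rate} and $\kappa T\lesssim\log T$. \qed

\section{Necessity of the changes to the published statements}

Both examples take $X_0=0$, which satisfies Assumptions~\ref{ass:bounded} and~\ref{ass:dim} for every $k\ge1$. Then $\mu_\gamma=0$ and $U_1\sim\gN(0,I_d)$, while $V_T\sim\gN(0,(1+\gamma_T)I_d)$. We fix $c_0,c_1$ and let $T\to\infty$.

\begin{example}[The initialization error cannot be dropped]\label{ex:init}
With exact scores, \eqref{eq:rescaled} gives $V_1\sim\gN(0,(1+\theta)I_d)$, where $\theta=\gamma_T\prod_{t=2}^T\rho_t^2$. Thus $\theta=\gamma_T$ for DDIM and $\theta=\gamma_T^2/\gamma_1$ for DDPM. Since $\gamma_T\ge\frac12(1-a)^T\ge\frac12T^{-2c_1}$ and $\gamma_1\le T^{c_0}$, both values are at least a fixed negative power of $T$.

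Take $d=\lfloor e^{\sqrt T}\rfloor$. Then $\theta\sqrt d\to\infty$, and Chebyshev's inequality for the squared norm gives $\TV(p_{X_1},p_{Y_1})\to1$. Yet $k\log^3T/T\to0$, even for $k=\sqrt T$, which meets the convention $k\ge\log d$ used in the proofs of \citet{liang}.
\end{example}

\begin{example}[The score term for DDIM]\label{ex:ddim}
Let $d=1$ and $s_t=s_t^\star+e_t/\sqrt{b_t}$, where the $e_t$ are constants with $\sum_{t=2}^T\lambda_te_t=1$. All derivatives of $s_t-s_t^\star$ vanish, and $\eta_ts_t'=-\eta_t/b_t\ge-\lambda_t\ge-1/4$ for $t\ge2$ and large $T$. By \eqref{eq:rescaled}, $V_1=V_T+1$. Testing with the set $[1,\infty)$ gives $\TV(p_{X_1},p_{Y_1})\ge1/3$. Consider two choices of the constants.
\begin{itemize}
\item Let all $e_t$ be equal. Since $\sum_t\lambda_t\ge\sum_t\log(1+\lambda_t)=\frac12\log(\gamma_1/\gamma_T)\gtrsim\log T$, we have $\esc\lesssim1/\log T$. So the factor $\log T$ on $\esc$ in Theorem~\ref{thm:ddim} cannot be replaced by one of smaller order.
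\item Let only $e_2$ be nonzero. Since $\lambda_2\gtrsim1/T$ and $b_2\le2T^{-c_0}$, the mean squared score error with weights $b_t^2$ is $b_2/(T\lambda_2^2)\lesssim T^{1-c_0}\le1/T$. So the weights $b_t$ in $\esc$ cannot be replaced by $b_t^2$.
\end{itemize}
Here, as in the proof of Theorem~\ref{thm:ddim}, the derivative condition concerns only the steps $t\ge2$ that produce $Y_1$.
\end{example}

\begin{thebibliography}{99}

\bibitem[Aghapour and Bayraktar(2026)]{aghapour}
Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969. Earlier version titled \emph{When diffusion model can ignore dimension: An entropy-based theory}.

\bibitem[Bellec and Zhang(2021)]{bellec}
Bellec, P.~C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49(4). arXiv:1811.04121.

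\bibitem[Cai et~al.(2026)]{cai}
Cai, C., Jiao, Y., and Li, G. (2026). Diffusion models adapt to low-dimensional structure under flexible coefficient choices. arXiv:2606.23627.

\bibitem[Gao and Jiao(2026)]{gao}
Gao, Y. and Jiao, Y. (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.

\bibitem[Guo et~al.(2005)]{guo}
Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Transactions on Information Theory}, 51(4):1261--1282.

\bibitem[Hiro(2026)]{hiro}
Hiro, K. (2026). Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. arXiv:2612.08948.

\bibitem[Ho et~al.(2020)]{ho}
Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. \emph{Advances in Neural Information Processing Systems}, 33:6840--6851.

\bibitem[Huang et~al.(2026)]{huang}
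Huang, Z., Wei, Y., and Chen, Y. (2026). Denoising diffusion probabilistic models are optimally adaptive to unknown low dimensionality. \emph{Mathematics of Operations Research}.

\bibitem[Jain and Zhang(2025)]{jain}
Jain, N. and Zhang, T. (2025). A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv preprint.

\bibitem[Jiao et~al.(2025)]{jiao}
Jiao, Y., Zhou, Y., and Li, G. (2025). Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562.

\bibitem[Karras et~al.(2022)]{karras}
Karras, T., Aittala, M., Aila, T., and Laine, S. (2022). Elucidating the design space of diffusion-based generative models. \emph{Advances in Neural Information Processing Systems}, 35.

\bibitem[Koike(2026)]{koike}
Koike, Y. (2026). Connections between the F\"ollmer process and the denoising diffusion probabilistic model. arXiv:2605.18040.

\bibitem[Li et~al.(2024)]{lisharp}
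Li, G., Wei, Y., Chi, Y., and Chen, Y. (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.

\bibitem[Li and Yan(2024a)]{liyanA}
Li, G. and Yan, Y. (2024a). Adapting to unknown low-dimensional structures in score-based diffusion models. arXiv:2405.14861.

\bibitem[Li and Yan(2024b)]{liyanB}
Li, G. and Yan, Y. (2024b). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959, revised version.

\bibitem[Liang et~al.(2025)]{liang}
Liang, J., Huang, Z., and Chen, Y. (2025). Low-dimensional adaptation of diffusion models: Convergence in total variation. arXiv:2501.12982. Statement numbers refer to the revision of July 2026.

\bibitem[Potaptchik et~al.(2024)]{potaptchik}
Potaptchik, P., Azangulov, I., and Deligiannidis, G. (2024). Linear convergence of diffusion models under the manifold hypothesis. arXiv:2410.09046.

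\bibitem[Reeves and Pfister(2025)]{reeves}
Reeves, G. and Pfister, H.~D. (2025). Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.

\bibitem[Song et~al.(2020)]{song}
Song, J., Meng, C., and Ermon, S. (2020). Denoising diffusion implicit models. arXiv:2010.02502.

\bibitem[Tang and Yan(2025)]{tang}
Tang, J. and Yan, Y. (2025). Adaptivity and convergence of probability flow ODEs in diffusion generative models. arXiv:2501.18863.

\end{thebibliography}
\end{document}
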